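\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cst}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
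\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the functional central limit theorem\\ for empirical spectral processes of state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasen-Hartmann and Mayer proved that the function-indexed integrated periodogram of a sampled L\'evy-driven state space model has a Gaussian limit. They work under three alternative sets of conditions, each with its own tightness argument. We give a short and elementary proof of their theorem. It rests on two observations. After symmetrization, a Toeplitz quadratic form is a quadratic form in random signs, and the size of its coefficients is bounded, for all index functions at once, through the empirical fourth moment of the noise. Moreover, the state equation expresses the Fourier transform of the data through that of the noise and two boundary terms. The proof also gives a stronger theorem: the condition on cumulants of all orders is not needed, and the square in the entropy integral can be dropped.
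\end{abstract}

\noindent\emph{Keywords:} empirical spectral process, functional central limit theorem, maximal inequality, metric entropy, periodogram, state space model, symmetrization

\section{Introduction}

Many statistics of a stationary time series are integrals of the periodogram against a weight function. Sample autocovariances, the empirical spectral distribution function and the random part of the Whittle function are all of this form. A limit theorem that is uniform in the weight function treats them together, and it also covers goodness-of-fit statistics defined by a supremum or an integral.

The time series studied here comes from the state space model
\begin{equation}\label{model}
dX(t)=AX(t)\,dt+B\,dL(t),\qquad Y(t)=CX(t),
\end{equation}
where $L$ is a L\'evy process in $\R^d$, $A\in\R^{r\times r}$, $B\in\R^{r\times d}$ and $C\in\R^{m\times r}$. For a fixed $\Delta>0$ one observes $Y_k:=Y(k\Delta)$, $k=1,\dots,n$. Let $f_Y$ be the spectral density of $(Y_k)$ and
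\[
I_{n,Y}(\omega)=\frac1{2\pi n}\Big(\sum_{k=1}^nY_ke^{-ik\omega}\Big)\Big(\sum_{k=1}^nY_ke^{-ik\omega}\Big)^H,\qquad\omega\in[-\pi,\pi],
\]
its periodogram. The empirical spectral process indexed by a class $\G$ of square-integrable matrix functions is $(\tr E_n(g))_{g\in\G}$, where
\[
E_n(g):=\sqrt n\int_{-\pi}^\pi g(\omega)\big(I_{n,Y}(\omega)-f_Y(\omega)\big)\,d\omega .
\]

Such processes were introduced by \citet{D88}, who combines an entropy condition on $\G$ with bounds on the cumulant spectra of all orders. \citet{DP09} treat locally stationary series. \citet{BDL08} allow weak dependence and take for $\G$ a Sobolev ball. \citet{MN97} state a limit theorem for univariate linear processes under four moments and an entropy condition, which is the earlier statement closest in form to ours. According to \citet[Remark 3.4(b)]{FM22}, on whose account we rely, that entropy condition is more restrictive than $\int_0^1[\log N(\varepsilon,\G)]^2d\varepsilon<\infty$, where $N(\varepsilon,\G)$ is the covering number, and a uniform bound for a quadratic form used in the proof is in doubt.

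For the model \eqref{model}, the functional central limit theorem is Theorem 3.2 of \citet{FM22}. It covers bounded sets of a Sobolev-type space, classes with $\int_0^1[\log N(\varepsilon,\G)]^2d\varepsilon<\infty$ if all cumulants of the noise are controlled, and weighted indicator functions. Their proof verifies flat concentration in the sense of \citet{dA70} separately in the three cases. The second case uses a cumulant computation for L\'evy integrals, the exponential inequality of \citet{D88} and the chaining argument of \citet{DP09}. The third adapts the tightness proof of \citet{KM96}. The error made in passing from the data to the noise is split into eight multiple sums. We do not know of another proof of the whole theorem.

In the proof below, one maximal inequality (Proposition \ref{prop:max}) replaces the arguments for both the second and the third case, and one identity, \eqref{dft}, replaces the eight sums. Beyond basic facts, we use only Khintchine's inequality and the central limit theorem for finitely dependent sequences. The maximal inequality needs four moments, and it leads to the condition $\int_0^1\log N(\varepsilon,\G)\,d\varepsilon<\infty$. Thus the moment assumption and the entropy assumption are relaxed simultaneously, a problem raised in the introduction of \citet{FM22}.

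The tools are known. The sequence of symmetrization, moment bounds for Rademacher chaos \citep{B70} and chaining comes from the theory of degenerate $U$-processes; see \citet{NP87} and \citet{S94}. It is so effective here because for a Toeplitz form the random metric produced by symmetrization is at most a single random multiple of the $L^2$ metric; see \eqref{key}. Identities like \eqref{dft} are used in frequency domain system identification \citep{PSV97}. The reduction to white noise and the truncation of the Fourier series are classical, and we keep them from \citet{FM22}. We also keep the Cauchy--Schwarz estimate for Sobolev classes, which appears there and in \citet{BDL08}.

Section \ref{sec:prel} introduces the sampled model and the function spaces. Section \ref{sec:main} states the theorem and compares it with the original version. The proof is in Section \ref{sec:proofs}. A standard moment bound and the extension to linear processes are proved in the Appendix.

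\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, $A^H$ for the conjugate transpose, $\otimes$ for the Kronecker product and $\vecc$ for the stacking of columns. A square-integrable vector or matrix function $u$ on $[-\pi,\pi]$ has Fourier coefficients and norm
\[
\widehat u_h=\frac1{2\pi}\int_{-\pi}^\pi u(\omega)e^{-ih\omega}d\omega,\qquad
\|u\|_2^2=\frac1{2\pi}\int_{-\pi}^\pi\|u(\omega)\|^2d\omega=\sum_{h\in\Z}\|\widehat u_h\|^2 .
\]
For a random variable, $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$. The cardinality of a set $U$ is $|U|$. The letter $\cst$ stands for finite constants that depend only on the model and on $\G$.

\section{Preliminaries}\label{sec:prel}

\subsection{State space models}

\begin{assA}\mbox{}
\begin{itemize}
\item[(a)] $\E L(1)=0$ and $\E\|L(1)\|^4<\infty$.
\item[(b)] The spectrum of $A$ lies in the open left half-plane.
\end{itemize}
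\end{assA}

The centering is implicit in \citet[Proposition 2.2]{FM22}. Their normalization $CC^\top=Id_m$ is needed only in Corollary \ref{cor:dual}.

We take $L$ two-sided and $X(t)=\int_{-\infty}^te^{A(t-u)}B\,dL(u)$, the stationary solution. Put $X_k:=X(k\Delta)$ and $F:=e^{A\Delta}$. Splitting the integral at $(k-1)\Delta$ gives
\begin{equation}\label{state}
X_k=FX_{k-1}+N_k,\qquad Y_k=CX_k,\qquad N_k:=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL(u).
\end{equation}
The $N_k$ are i.i.d. Since $N_1=BL(\Delta)+\int_0^\Delta Ae^{A(\Delta-u)}BL(u)\,du$, they are centered and $\E\|N_1\|^4<\infty$. Let $\Sigma:=\E[N_1N_1^\top]$. The spectral radius of $F$ is less than one. Hence $X_k=\sum_{j\ge0}F^jN_{k-j}$ is square-integrable, the transfer function
\[
\Phi(z):=C(Id_r-zF)^{-1}=\sum_{j\ge0}CF^jz^j
\]
is bounded on the unit circle, and $f_Y(\omega)=\frac1{2\pi}\Phi(e^{-i\omega})\Sigma\,\Phi(e^{-i\omega})^H$.

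\subsection{Function spaces}

Let $\HH_m$ be the space of functions $g:[-\pi,\pi]\to\C^{m\times m}$ with $\|g\|_2<\infty$. For $\G\subseteq\HH_m$, the covering number $N(\varepsilon,\G)$ is the least number of closed $\|\cdot\|_2$-balls of radius $\varepsilon$, centered in $\G$, that cover $\G$. If $\G$ is totally bounded, the uniformly continuous maps $x:\G\to\C$ form a separable Banach space $\mathcal C(\G,\C)$ with norm $\|x\|_\G=\sup_{g\in\G}|x(g)|$. The process $\tr E_n$ is a random element of this space, being an affine function of finitely many sample autocovariances.

For $g\in\HH_m$ and $s\ge0$ set
\[
g^\Phi(\omega):=\Phi(e^{-i\omega})^Hg(\omega)\Phi(e^{-i\omega}),\qquad
\|g\|_{\Phi,s}^2:=\sum_{h\in\Z}(1+|h|)^{2s}\|\widehat{g^\Phi_h}\|^2 .
\]
The map $g\mapsto g^\Phi$ is a bounded linear operator from $\HH_m$ to $\HH_r$. For $M\in\N_0$, the operator
\[
(T_Mu)(\omega):=u(\omega)-\sum_{|h|\le M}\widehat u_he^{ih\omega}
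\]
removes the low Fourier coefficients. It is a contraction, and $\|T_Mu\|_2\to0$ as $M\to\infty$ for each $u$. Therefore the convergence is uniform on totally bounded sets.

\section{The functional central limit theorem}\label{sec:main}

\begin{assB}
The class $\G\subseteq\HH_m$ is totally bounded, and at least one of the following holds:
\begin{itemize}
\item[(S)] $\sup_{g\in\G}\|g\|_{\Phi,s}<\infty$ for some $s>1/2$.
\item[(E)] $\int_0^1\log N(\varepsilon,\G)\,d\varepsilon<\infty$.
\end{itemize}
\end{assB}

\begin{example}\label{ex}
Theorem 3.2 of \citet{FM22} concerns totally bounded classes under one of three conditions, called (B1), (B2) and (B3) there. Assumption B holds in each case.
\begin{itemize}
\item[(a)] Under (B1), the hypothesis of their theorem is (S).
\item[(b)] Condition (B2) consists of $\int_0^1[\log N(\varepsilon,\G)]^2d\varepsilon<\infty$ and a bound on all cumulants of $BL(1)$. The first part alone implies (E).
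\item[(c)] In (B3), $\G$ consists of the functions $g_t=\psi\one_{[-\pi,t]}$, $t\in[-\pi,\pi]$, where $\psi\in\HH_m$ satisfies a support and a smoothness condition. Let $\psi\in\HH_m$ be arbitrary. The function $H(t):=\|g_t\|_2^2$ takes values in $[0,\|\psi\|_2^2]$, and $\|g_t-g_{t'}\|_2^2=|H(t)-H(t')|$. Cutting this interval into pieces of length at most $\varepsilon^2$ shows that $N(\varepsilon,\G)\le1+\|\psi\|_2^2\,\varepsilon^{-2}$. So (E) holds.
\end{itemize}
\end{example}

\begin{theorem}\label{thm}
Let Assumptions A and B hold. Let $W_0',W_1,W_2,\dots$ be independent centered Gaussian matrices in $\R^{r\times r}$ with
\begin{equation}\label{cov}
\begin{aligned}
\operatorname{Cov}(\vecc W_0')&=\E[N_1N_1^\top\otimes N_1N_1^\top]-\vecc(\Sigma)\vecc(\Sigma)^\top,\\
\operatorname{Cov}(\vecc W_h)&=\Sigma\otimes\Sigma,\qquad h\in\N.
\end{aligned}
\end{equation}
Then the series
\begin{equation}\label{limit}
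G(g):=\tr\big(W_0'\,\widehat{g^\Phi_0}\big)+\sum_{h=1}^\infty\tr\Big(W_h\big[\widehat{g^\Phi_h}+(\widehat{g^\Phi_{-h}})^\top\big]\Big),\qquad g\in\G,
\end{equation}
converges in mean with respect to $\|\cdot\|_\G$, and as $n\to\infty$,
\[
(\tr E_n(g))_{g\in\G}\tod(G(g))_{g\in\G}\qquad\text{in }\mathcal C(\G,\C).
\]
\end{theorem}

The proof starts from the usual decomposition. Let $I_{n,N}$ be the periodogram of $N_1,\dots,N_n$ and define $Q_n$ and $E_{n,R}$ by
\begin{equation}\label{dec}
Q_n(u):=\sqrt n\int_{-\pi}^\pi\tr\Big(u(\omega)\Big(I_{n,N}(\omega)-\frac{\Sigma}{2\pi}\Big)\Big)d\omega,\qquad
\tr E_n(g)=Q_n(g^\Phi)+E_{n,R}(g).
\end{equation}
The Fourier coefficients of $g^\Phi$ up to order $M$ produce the $M$-th partial sum of \eqref{limit} in the limit (Lemma \ref{lem:clt}). The other coefficients contribute little, uniformly in $n$ and $g$ (Lemma \ref{lem:tail}), and $E_{n,R}$ tends to zero (Lemma \ref{lem:rem}).

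\begin{remark}
The first matrix in \eqref{cov} is the covariance matrix of $\vecc(N_1N_1^\top)$. In \citet[(3.3)]{FM22} it is printed with $\Sigma\otimes\Sigma$ in place of $\vecc(\Sigma)\vecc(\Sigma)^\top$. The two versions agree if $\Sigma$ has rank at most one. Otherwise the printed one is not a covariance matrix: its quadratic form at $x\otimes y-y\otimes x$ equals $-2[(x^\top\Sigma x)(y^\top\Sigma y)-(x^\top\Sigma y)^2]$, which is negative for suitable $x,y$. With this misprint corrected, their theorem is contained in Theorem \ref{thm} by Example \ref{ex}.
\end{remark}

\begin{remark}\label{rem:lin}
Theorem \ref{thm} also holds for $Y_k=\sum_{j\ge0}\Phi_jN_{k-j}$ and $\Phi(z)=\sum_{j\ge0}\Phi_jz^j$, whenever the $N_k$ are i.i.d.\ and centered with four moments and the real matrices $\Phi_j$ satisfy $\sum_jj\|\Phi_j\|<\infty$; see Appendix \ref{app:lin}. This includes the extension in \citet[Remark 3.3]{FM22}.
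\end{remark}

Convergence in the dual of $\HH_m^s:=\{g\in\HH_m:\|g\|_{\Phi,s}<\infty\}$, which is Theorem 3.8 of \citet{FM22}, follows with no further probabilistic argument.

\begin{corollary}\label{cor:dual}
Let Assumption A hold, let $CC^\top=Id_m$ and let $s>1/2$. Then $\tr E_n\tod G$ in the dual space of $(\HH_m^s,\|\cdot\|_{\Phi,s})$, equipped with the operator norm.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Assumption A is in force throughout.

\subsection{The white noise process}

\subsubsection{Preliminaries}
For $h\ge0$ put
\[
Z_{n,h}:=\frac1{\sqrt n}\sum_{k=1}^{n-h}\big(N_{k+h}N_k^\top-\one_{\{h=0\}}\Sigma\big),\qquad Z_{n,-h}:=Z_{n,h}^\top,
\]
with empty sums equal to zero. Expanding the periodogram in \eqref{dec} gives, for $u\in\HH_r$,
\begin{equation}\label{Q}
Q_n(u)=\frac1{\sqrt n}\sum_{j,k=1}^nN_k^\top\widehat u_{j-k}N_j-\sqrt n\,\tr(\widehat u_0\Sigma)=\sum_{|h|<n}\tr(\widehat u_hZ_{n,h}).
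\end{equation}
In particular, every realization of $Q_n$ is a continuous linear functional on $\HH_r$.

\subsubsection{Convergence of finitely many lags}

\begin{lemma}\label{lem:clt}
For every $M\in\N_0$, $(Z_{n,0},\dots,Z_{n,M})\tod(W_0',W_1,\dots,W_M)$. Moreover, $\E\|Z_{n,h}\|^2\le(\tr\Sigma)^2$ for all $n$ and all $h\ne0$.
\end{lemma}

\begin{proof}
For $h\ge0$ let $\xi_{k,h}:=N_k\otimes N_{k+h}-\one_{\{h=0\}}\vecc\Sigma$, so that $\vecc Z_{n,h}=n^{-1/2}\sum_{k=1}^{n-h}\xi_{k,h}$. These vectors are centered, and their covariance matrices are those in \eqref{cov}. For $(k,h)\ne(k',h')$, the vectors $\xi_{k,h}$ and $\xi_{k',h'}$ are uncorrelated. Indeed, they are independent if $h=h'=0$. If, say, $h>0$, then one of $k,k+h$ lies outside $\{k',k'+h'\}$, and the centered vector with that index enters the product linearly. The moment bound follows, since $\tr(\Sigma\otimes\Sigma)=(\tr\Sigma)^2$.

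The sequence $(\xi_{k,0},\dots,\xi_{k,M})_{k\in\Z}$ is strictly stationary, $M$-dependent, centered and square-integrable. For such a sequence, $n^{-1/2}$ times the $n$-th partial sum is asymptotically centered normal, and the limit covariance is the sum of all autocovariance matrices (\citealp{HR48}, with the Cram\'er--Wold device). Here that sum is block diagonal with blocks \eqref{cov}. The $h$ summands missing from $Z_{n,h}$ are negligible after division by $\sqrt n$.
\end{proof}

\subsubsection{A maximal inequality}

Let $\eta_1,\dots,\eta_n$ be independent uniform random signs. The next bound is a weak form of an inequality of \citet{B70}. Appendix \ref{app:chaos} derives it in a few lines from Khintchine's inequality.

\begin{lemma}\label{lem:chaos}
For $p\ge2$ and $c_{jk}\in\C$,
\[
\Big\|\sum_{j\ne k}c_{jk}\eta_j\eta_k\Big\|_{L^p}\le4p\Big(\sum_{j\ne k}|c_{jk}|^2\Big)^{1/2}.
\]
\end{lemma}

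\begin{proposition}\label{prop:max}
Let $U\subseteq\HH_r$ be finite and nonempty, with $\widehat u_0=0$ for all $u\in U$. Then for every $n$,
\[
\E\max_{u\in U}|Q_n(u)|\le16e\,(\E\|N_1\|^4)^{1/2}\,(2+\log|U|)\max_{u\in U}\|u\|_2 .
\]
\end{proposition}

\begin{proof}
Let $(N_j')$ be an independent copy of $(N_j)$, put $S_j:=N_j-N_j'$, and take the signs independent of both sequences. Define
\[
c_{jk}(u):=n^{-1/2}S_k^\top\widehat u_{j-k}S_j,\qquad1\le j,k\le n.
\]
For $j\ne k$ we have $\E[S_jS_k^\top\mid N_1,\dots,N_n]=N_jN_k^\top$. Since $\widehat u_0=0$, formula \eqref{Q} shows that $Q_n(u)$ is the conditional expectation of $\sum_{j\ne k}c_{jk}(u)$. The sequences $(S_j)$ and $(\eta_jS_j)$ have the same law, so Jensen's inequality yields
\begin{equation}\label{sym}
\E\max_{u\in U}|Q_n(u)|\le\E\max_{u\in U}|q(u)|,\qquad q(u):=\sum_{j\ne k}c_{jk}(u)\eta_j\eta_k .
\end{equation}
Each Fourier coefficient occurs at most once in every row and every column of the Toeplitz array $(\widehat u_{j-k})$. Hence, for all $u$ at once,
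\begin{equation}\label{key}
\sum_{j\ne k}|c_{jk}(u)|^2\le\frac1n\sum_{j,k=1}^n\|\widehat u_{j-k}\|^2\,\frac{\|S_j\|^4+\|S_k\|^4}2\le V\|u\|_2^2,\qquad V:=\frac1n\sum_{j=1}^n\|S_j\|^4 .
\end{equation}
Let $\E_\eta$ denote expectation over the signs only, and choose $p:=2+\log|U|$, so that $|U|^{1/p}\le e$. By Lemma \ref{lem:chaos} and \eqref{key},
\[
\E_\eta\max_{u\in U}|q(u)|\le\Big(\sum_{u\in U}\E_\eta|q(u)|^p\Big)^{1/p}\le4ep\,\sqrt V\max_{u\in U}\|u\|_2 .
\]
Insert this in \eqref{sym} and use $\E\sqrt V\le(\E\|S_1\|^4)^{1/2}\le4(\E\|N_1\|^4)^{1/2}$.
\end{proof}

High moments are taken only with respect to the signs. This is the reason why four moments of the noise suffice.

\subsubsection{Uniform negligibility of the high lags}

\begin{lemma}\label{lem:tail}
Under Assumption B,
\[
\rho_M:=\sup_{n\in\N}\E\sup_{g\in\G}|Q_n(T_Mg^\Phi)|\longrightarrow0\qquad\text{as }M\to\infty.
\]
\end{lemma}

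\begin{proof}
Suppose (S) holds. By \eqref{Q} and the Cauchy--Schwarz inequality,
\[
|Q_n(T_Mg^\Phi)|^2\le\|g\|_{\Phi,s}^2\sum_{|h|>M}(1+|h|)^{-2s}\|Z_{n,h}\|^2 .
\]
Lemma \ref{lem:clt} gives $\rho_M^2\le\cst\sum_{|h|>M}(1+|h|)^{-2s}$, which tends to zero.

Suppose (E) holds. For $\ell\in\N_0$ choose a $2^{-\ell}$-net in $\G$ with $\nu_\ell:=N(2^{-\ell},\G)$ points, and let $\pi_\ell g$ be a point of this net nearest to $g$. Put $\pi_{-1}g:=0$ and
\[
U_\ell:=\{\pi_\ell g-\pi_{\ell-1}g:g\in\G\}.
\]
Then $|U_\ell|\le\nu_\ell^2$, and $\|v\|_2\le\cst2^{-\ell}$ for $v\in U_\ell$. We have $g=\sum_{\ell\ge0}(\pi_\ell g-\pi_{\ell-1}g)$ in $\HH_m$, and $g\mapsto Q_n(T_Mg^\Phi)$ is linear and continuous. Therefore
\[
\sup_{g\in\G}|Q_n(T_Mg^\Phi)|\le\sum_{\ell\ge0}\max_{v\in U_\ell}|Q_n(T_Mv^\Phi)| .
\]
The zeroth Fourier coefficient of $T_Mv^\Phi$ vanishes, so Proposition \ref{prop:max} applies and gives
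\[
\rho_M\le\cst\sum_{\ell\ge0}(1+\log\nu_\ell)\max_{v\in U_\ell}\|T_Mv^\Phi\|_2 .
\]
Each term tends to zero as $M\to\infty$, because $U_\ell$ is finite. The $\ell$-th term is at most $\cst2^{-\ell}(1+\log\nu_\ell)$ for all $M$. These bounds are summable by (E), since
\[
2^{-\ell}\log\nu_\ell\le2\int_{2^{-\ell-1}}^{2^{-\ell}}\log N(\varepsilon,\G)\,d\varepsilon.
\]
Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

We first bound the error term in \eqref{dec}.

\begin{lemma}\label{lem:rem}
If $\G$ is totally bounded, then $\E\|E_{n,R}\|_\G\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Write $z=e^{-i\omega}$ and set
\[
D_n(\omega):=\sum_{k=1}^nN_kz^k,\qquad b_n(\omega):=zFX_0-z^{n+1}FX_n .
\]
Multiplying the recursion \eqref{state} by $z^k$ and summing gives $(Id_r-zF)\sum_{k=1}^nX_kz^k=D_n+b_n$. Thus
\begin{equation}\label{dft}
\sum_{k=1}^nY_kz^k=\Phi(z)\big(D_n(\omega)+b_n(\omega)\big).
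\end{equation}
Insert this in $I_{n,Y}$. Since $I_{n,N}=D_nD_n^H/(2\pi n)$ and the trace is cyclic,
\[
E_{n,R}(g)=\frac1{2\pi}\int_{-\pi}^\pi\tr\big(g^\Phi(\omega)R_n(\omega)\big)d\omega,\qquad
R_n:=\frac{D_nb_n^H+b_nD_n^H+b_nb_n^H}{\sqrt n}.
\]
We claim that, for all $n$ and $h$,
\begin{equation}\label{R}
\E\|R_n\|_2\le\cst\qquad\text{and}\qquad\E\|\widehat{(R_n)}_h\|\le\cst n^{-1/2}.
\end{equation}
By stationarity $\E\sup_\omega\|b_n(\omega)\|^2\le\cst$, and by Parseval's identity $\E\|D_n\|_2^2=n\tr\Sigma$. The Cauchy--Schwarz inequality gives the first bound. As $b_n$ has only two terms, each Fourier coefficient of $\sqrt nR_n$ is a sum of at most six matrices $\pm xy^\top$ with $x,y\in\{N_1,\dots,N_n,FX_0,FX_n\}$. These vectors have bounded second moments, which gives the second bound.

Now split $g^\Phi$ into its Fourier polynomial of order $M$ and $T_Mg^\Phi$. Then
\[
|E_{n,R}(g)|\le\|g^\Phi\|_2\sum_{|h|\le M}\|\widehat{(R_n)}_h\|+\|T_Mg^\Phi\|_2\,\|R_n\|_2 .
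\]
By \eqref{R}, $\limsup_{n}\E\|E_{n,R}\|_\G\le\cst\sup_{g\in\G}\|T_Mg^\Phi\|_2$. The right-hand side tends to zero as $M\to\infty$, because $\{g^\Phi:g\in\G\}$ is totally bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $G^M$ be the series \eqref{limit} stopped at $h=M$, and put $G_n^M(g):=Q_n(g^\Phi-T_Mg^\Phi)$. By \eqref{Q} and $Z_{n,-h}=Z_{n,h}^\top$,
\[
G_n^M(g)=\tr\big(Z_{n,0}\,\widehat{g^\Phi_0}\big)+\sum_{h=1}^M\tr\Big(Z_{n,h}\big[\widehat{g^\Phi_h}+(\widehat{g^\Phi_{-h}})^\top\big]\Big).
\]
So $G_n^M$ and $G^M$ are the images of $(Z_{n,0},\dots,Z_{n,M})$ and $(W_0',W_1,\dots,W_M)$ under the same linear map from a finite-dimensional space into $\mathcal C(\G,\C)$. Lemma \ref{lem:clt} implies $G_n^M\tod G^M$ in $\mathcal C(\G,\C)$, and in the same way $G_n^M-G_n^{M'}\tod G^M-G^{M'}$. By Fatou's lemma for convergence in distribution,
\[
\E\|G^M-G^{M'}\|_\G\le\liminf_{n\to\infty}\E\|G_n^M-G_n^{M'}\|_\G\le\rho_M+\rho_{M'} .
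\]
By Lemma \ref{lem:tail}, the sequence $(G^M)$ is Cauchy in mean. It therefore converges in mean to a random element $G$ of $\mathcal C(\G,\C)$, and $\E\|G-G^M\|_\G\le\rho_M$. This proves the first assertion.

Let $\varphi:\mathcal C(\G,\C)\to\R$ be bounded and $1$-Lipschitz. By \eqref{dec},
\[
|\E\varphi(\tr E_n)-\E\varphi(G)|\le\E\|E_{n,R}\|_\G+\rho_M+|\E\varphi(G_n^M)-\E\varphi(G^M)|+\rho_M .
\]
As $n\to\infty$, the right-hand side tends to $2\rho_M$ by Lemma \ref{lem:rem}. Letting $M\to\infty$ gives $\E\varphi(\tr E_n)\to\E\varphi(G)$, and the portmanteau theorem yields the weak convergence.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dual}}

\begin{proof}
Let $\G$ be the closed unit ball of $\HH_m^s$. For $g\in\G$ we have $\|g^\Phi\|_2\le1$ and $\|T_Mg^\Phi\|_2\le(1+M)^{-s}$, so $\{g^\Phi:g\in\G\}$ is totally bounded. The bounded function $\Psi(\omega):=(Id_r-e^{-i\omega}F)C^\top$ is a right inverse of $\Phi(e^{-i\omega})$. Hence $g=\Psi^Hg^\Phi\Psi$ and $\|g\|_2\le\cst\|g^\Phi\|_2$ for all $g\in\HH_m$. Thus $\G$ is totally bounded, and Theorem \ref{thm} applies under (S).

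The elements of $\mathcal C(\G,\C)$ that extend to linear functionals on $\HH_m^s$ form a closed subspace. It contains every $\tr E_n$ and every $G^M$, hence almost surely $G$, and it embeds isometrically into the dual of $\HH_m^s$. The weak convergence therefore carries over.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:chaos}}\label{app:chaos}

Khintchine's inequality gives $\|\sum_ja_j\eta_j\|_{L^p}^2\le p\sum_j|a_j|^2$ for $p\ge2$ and real $a_j$; see \citet{H81} for the best constant. It extends to complex $a_j$ by separating real and imaginary parts and using the triangle inequality in $L^{p/2}$. We combine it with the usual decoupling by a partition of the indices \citep[Section 6.1]{V18}.

\begin{proof}
A given pair $j\ne k$ satisfies $j\in J$ and $k\notin J$ for exactly a quarter of all sets $J\subseteq\{1,\dots,n\}$. So $\sum_{j\ne k}c_{jk}\eta_j\eta_k$ is four times the average over $J$ of $\sum_{j\in J}a_j^J\eta_j$, where $a_j^J:=\sum_{k\notin J}c_{jk}\eta_k$. Fix $J$. Apply Khintchine's inequality conditionally on $(\eta_k)_{k\notin J}$, then the triangle inequality in $L^{p/2}$, and then Khintchine's inequality again:
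\[
\Big\|\sum_{j\in J}a_j^J\eta_j\Big\|_{L^p}^2\le p\,\Big\|\sum_{j\in J}|a_j^J|^2\Big\|_{L^{p/2}}\le p\sum_{j\in J}\|a_j^J\|_{L^p}^2\le p^2\sum_{j\ne k}|c_{jk}|^2 .
\]
Take square roots and average over $J$.
\end{proof}

\subsection{Proof of Remark \ref{rem:lin}}\label{app:lin}

\begin{proof}
The state equation was used only in Lemma \ref{lem:rem}. For a linear process, \eqref{dft} is replaced by $\sum_{k=1}^nY_kz^k=\widetilde D_n+\widetilde b_n$, where
\[
\widetilde D_n:=\Phi(z)D_n,\qquad
\widetilde b_n:=\sum_{j\ge1}\Phi_jz^j\Big(\sum_{k=1-j}^0N_kz^k-\sum_{k=n-j+1}^nN_kz^k\Big).
\]
We have $\E\|\widetilde D_n\|_2^2\le\cst n$, and the Fourier coefficients of $\widetilde D_n$ have uniformly bounded second moments. Moreover,
\[
\sum_{h\in\Z}\big(\E\|\widehat{(\widetilde b_n)}_h\|^2\big)^{1/2}\le2\sqrt{\tr\Sigma}\,\sum_{j\ge1}j\|\Phi_j\|<\infty,
\]
and in particular $\E\sup_\omega\|\widetilde b_n(\omega)\|^2\le\cst$. Form $R_n$ from $\widetilde D_n$ and $\widetilde b_n$. The Fourier coefficients of a product are the convolution of those of the factors, so both bounds in \eqref{R} follow from the Cauchy--Schwarz inequality. Now $E_{n,R}(g)=\frac1{2\pi}\int_{-\pi}^\pi\tr(gR_n)\,d\omega$, and the end of the proof of Lemma \ref{lem:rem} applies with $g$ in place of $g^\Phi$.
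\end{proof}

\begin{thebibliography}{99}

\bibitem[Bardet et~al.(2008)]{BDL08}
Bardet, J.-M., Doukhan, P. and Le\'on, J.~R. (2008). Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. \emph{J. Time Ser. Anal.} 29, 906--945.

\bibitem[Bonami(1970)]{B70}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 335--402.

\bibitem[Dahlhaus(1988)]{D88}
Dahlhaus, R. (1988). Empirical spectral processes and their applications to time series analysis. \emph{Stochastic Process. Appl.} 30, 69--83.

\bibitem[Dahlhaus and Polonik(2009)]{DP09}
Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. \emph{Bernoulli} 15, 1--39.

\bibitem[de~Acosta(1970)]{dA70}
de~Acosta, A. (1970). Existence and convergence of probability measures in Banach spaces. \emph{Trans. Amer. Math. Soc.} 152, 273--298.

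\bibitem[Fasen-Hartmann and Mayer(2022)]{FM22}
Fasen-Hartmann, V. and Mayer, C. (2022). Empirical spectral processes for stationary state space models. arXiv:2202.12589.

\bibitem[Haagerup(1981)]{H81}
Haagerup, U. (1981). The best constants in the Khintchine inequality. \emph{Studia Math.} 70, 231--283.

\bibitem[Hoeffding and Robbins(1948)]{HR48}
Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.} 15, 773--780.

\bibitem[Kl\"uppelberg and Mikosch(1996)]{KM96}
Kl\"uppelberg, C. and Mikosch, T. (1996). The integrated periodogram for stable processes. \emph{Ann. Statist.} 24, 1855--1879.

\bibitem[Mikosch and Norvai\v{s}a(1997)]{MN97}
Mikosch, T. and Norvai\v{s}a, R. (1997). Uniform convergence of the empirical spectral distribution function. \emph{Stochastic Process. Appl.} 70, 85--114.

\bibitem[Nolan and Pollard(1987)]{NP87}
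Nolan, D. and Pollard, D. (1987). $U$-processes: rates of convergence. \emph{Ann. Statist.} 15, 780--799.

\bibitem[Pintelon et~al.(1997)]{PSV97}
Pintelon, R., Schoukens, J. and Vandersteen, G. (1997). Frequency domain system identification using arbitrary signals. \emph{IEEE Trans. Automat. Control} 42, 1717--1720.

\bibitem[Sherman(1994)]{S94}
Sherman, R.~P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. \emph{Ann. Statist.} 22, 439--459.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
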